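# Superlinear convergence of the damped BFGS method for nonlinear optimization over second order cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with Powell's damped BFGS update for problems with equality and second order cone constraints, which include ordinary nonlinear programs. We assume Lipschitz continuous second derivatives and a nondegenerate solution. The Hessian of the Lagrangian may be indefinite. If it is positive definite on the span of the critical cone, we prove that the SQP method with unit steps converges locally and R-superlinearly for every positive definite initial matrix. Neither convergence of the iterates nor any bound on the matrices is assumed. Under strict complementarity we prove the same for a primal-dual interior point method, and a curvature correction extends this result to the standard second order sufficient condition. Finally, a smooth example shows that the SQP matrices can be unbounded and that the convergence need not be $p$-step Q-superlinear for any $p$.

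**Key words.** constrained optimization, second order cone, damped BFGS update, SQP method, primal-dual interior point method, superlinear convergence

**AMS subject classifications.** 90C30, 90C51, 90C53, 90C55

## 1 Introduction

The subject of this paper is the problem

$$\begin{array}{ll}\text{minimize}& f(x),\quad x\in\mathbf R^n,\\ \text{subject to}& g(x)=0,\quad h(x)\in\mathcal K,\end{array}\tag{1}$$

where $g:\mathbf R^n\to\mathbf R^m$, $h=(h^1,\dots,h^l)$, $\mathcal K=\mathcal K^1\times\cdots\times\mathcal K^l$ and

$$\mathcal K^i=\{(a_0,\bar a)\in\mathbf R\times\mathbf R^{n_i-1}\mid a_0\ge\|\bar a\|\}.$$

If every $n_i$ equals one, (1) is an ordinary nonlinear program.

Yamashita and Yabe [19] gave a globally convergent primal-dual interior point method for the case $h(x)=x$. They advise the use of quasi-Newton matrices when the Hessian of the Lagrangian is indefinite. They assume that these matrices are positive semidefinite and bounded, and they leave the rate of convergence open.

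The customary source of such matrices is the damped BFGS update, which Powell [14] introduced for sequential quadratic programming (SQP). Its theory has an old gap, even for equality constraints. Powell [15] proved R-superlinear convergence under the hypotheses that the iterates converge and that the matrices satisfy uniform bounds. Whether the method is locally convergent under the standard assumptions on the problem alone has, to our knowledge, remained open; see the discussions in [2] and [5]. The difficulty is that positive definite matrices cannot stay close to an indefinite Hessian, so the usual bounded deterioration argument does not apply.

Earlier work avoids this difficulty in several ways. Han [10] treated positive definite updates when the whole Hessian is positive definite. Tapia [18] and Byrd, Tapia and Zhang [5] changed the update by means of an augmented Lagrangian. Nocedal and Overton [13] and Byrd and Nocedal [4] updated only a reduced matrix. Other results, such as Sarabi [17], characterize superlinear convergence by a Dennis–Moré condition on the matrices.

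Cones add a further obstacle. Diehl, Jarre and Vogelbusch [7] showed that convex conic subproblems can destroy superlinear convergence. For linear second order cone programs, Luo and Wächter [12] obtained quadratic convergence by treating the smooth part of the cone boundary as a scalar constraint.

Our results concern unit steps, Lipschitz continuous second derivatives and a nondegenerate solution $x^*$.

1. Suppose that the Hessian of the Lagrangian is positive definite on the span of the critical cone. For every positive definite initial matrix, the SQP method with the unmodified damped update converges from all $x_0$ near $x^*$, and
$$\|x_k-x^*\|\le\left(\frac{C\log(k+1)}{\sqrt k}\right)^k\|x_0-x^*\|.$$
Strict complementarity is not needed. For nonlinear programs, this settles the local convergence question for Powell's method.
2. Under strict complementarity, the same rate holds for a primal-dual interior point method. With a curvature correction that uses only first derivatives, the standard second order sufficient condition is enough.
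3. Powell's boundedness hypothesis can fail, and R-superlinear convergence of the SQP method cannot be improved to $p$-step Q-superlinear convergence.

The proof starts from the fact that the damped update preserves the inequality $M\preceq\kappa B$ even if the target matrix $M$ is indefinite. For undamped updates and positive definite $M$, such monotonicity goes back to Fletcher [8]. We also borrow the logarithmic potential of Rodomanov and Nesterov [16], who obtained the rate $(C/\sqrt k)^k$ for unconstrained problems. As in [5, 15], we distinguish nearly tangential steps from the others. We show that $j$ steps of the latter kind raise the condition number to at most $\exp(O(j^2))$, while they reduce the error doubly exponentially in $j$.

Section 2 collects the optimality conditions and the assumptions. Section 3 studies the update and proves a general convergence theorem. Section 4 applies it to the two algorithms and gives a globalization. Section 5 contains the example, and Section 6 lists what remains open.

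## 2 Optimality conditions and assumptions

We use the Jordan algebra of the cone as in [1]. In one block,

$$a\circ b=(a^tb,\ a_0\bar b+b_0\bar a),\qquad e=(1,0),\qquad \det(a)=a^tRa,$$

where $R=\mathrm{diag}(1,-1,\dots,-1)$. The product and $e$ extend blockwise. For vectors, $\succeq$ and $\succ$ refer to the cone; for symmetric matrices, they refer to the semidefinite order. If $a,b\succeq0$, then $a^tb\ge0$, with equality if and only if $a\circ b=0$.

For $n_i\ge2$, a block has a spectral decomposition $a=\alpha_1c_1+\alpha_2c_2$ with $c_1^tc_2=0$ and $Rc_1=c_2$. The symmetric map $b\mapsto a\circ b$ has the eigenvalues $\alpha_1$ on $c_1$, $\alpha_2$ on $c_2$, and $a_0$ on $V=\{c_1,c_2\}^\perp$. We shall use the implication

$$a\circ b\succ0,\quad a+b\succ0\quad\Longrightarrow\quad a\succ0,\quad b\succ0.\tag{2}$$

Indeed, inner products with $c_j$ give $\alpha_jc_j^tb>0$ and $\alpha_j\|c_j\|^2+c_j^tb>0$, so $\alpha_j>0$. The argument for $b$ is the same, and the case $n_i=1$ is clear.

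Put $c=(g,h)$, and let $J(x)$ and $J^i(x)$ be the Jacobians of $c$ and $h^i$. Vectors in the range space of $c$ are split as $a=(a_g,a_h)$. With $\lambda=(y,z)$, $w=(x,\lambda)$ and $L(w)=f(x)-\lambda^tc(x)$, the KKT conditions read

$$r_0(w)\equiv\big(\nabla_xL(w),\ g(x),\ h(x)\circ z\big)=0,\qquad h(x)\succeq0,\quad z\succeq0.$$

Fix a KKT point $w^*$, and write $h^*=h(x^*)$, $J=J(x^*)$, $J^i=J^i(x^*)$ and $H=\nabla_x^2L(w^*)$. Define

$$\Lambda(a,b)=(a_g,\ z^*\circ a_h+h^*\circ b_h),\qquad T=\{d\mid\Lambda(Jd,b)=0\text{ for some }b\},$$

and let $P$ be the orthogonal projection onto the subspace $T$. Under (A2) below, $T$ is the span of the critical cone [3]. The curvature of the cones is represented by

$$S^*=-\sum_{i:\ h^{*i}\ne0}\frac{z_0^{*i}}{h_0^{*i}}\,(J^i)^tRJ^i .$$

**Assumptions**

(A1) The second derivatives of $f$, $g$ and $h$ exist and are Lipschitz continuous near $x^*$.

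(A2) (Nondegeneracy) If $J^tb=0$ and $h^*\circ b_h=0$, then $b=0$.

(A3) $H$ is positive definite on $T$.

(A3′) $H+S^*$ is positive definite on $T$.

(A4) (Strict complementarity) $h^*+z^*\succ0$. □

**Remarks** (i) For a nonlinear program, (A2) is linear independence of the active gradients and $S^*=0$. Both (A3) and (A3′) are then the strong second order sufficient condition.

(ii) In general, (A3′) is the strong second order condition of [3]. Under (A4) it is the usual second order sufficient condition. □

The letter $C$ denotes a positive constant whose value may change.

**Lemma 1** *Suppose that (A1) and (A2) hold, and let $x$ be near $x^*$.*

(i) *For all $d$ and $b$, $\|(I-P)d\|\le C\|\Lambda(Jd,b)\|$.*

(ii) *For all $b$, $\|b\|\le C(\|J(x)^tb\|+\|h^*\circ b_h\|)$. If $b_h\succeq0$, then also $\|b\|\le C(\|J(x)^tb\|+|c(x)^tb|)$.*

(iii) *The Jacobian of $g$ has full row rank, and $c(x)+J(x)s\in\{0\}\times\mathrm{int}\,\mathcal K$ for some $s$ with $\|s\|\le C$.*

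(iv) *If (A4) holds, then $S^*$ is positive semidefinite on $T$, and $\|P(J^tb+S^*d)\|\le C\|\Lambda(Jd,b)\|$ for all $d$ and $b$.*

*Proof.* A linear map that vanishes on the kernel of another is bounded in norm by a multiple of it. This gives (i).

By (A2), the right hand sides in (ii) vanish at $x=x^*$ only for $b=0$. Compactness and continuity give (ii).

The rank statement follows from (A2). If no $s$ as in (iii) existed at $x^*$, separation would give $b\ne0$ with $b_h\succeq0$, $J^tb=0$ and $c(x^*)^tb=0$, contrary to (ii). The property persists near $x^*$.

For (iv), let $\Lambda(Jd,b)=0$ and $d'\in T$. Put $a=J^id$ and $a'=J^id'$. If $h^{*i}\succ0$, then $z^{*i}=0$ and $b^i=0$. If $z^{*i}\succ0$, then $h^{*i}=0$ and $a'=0$.

In the remaining case, $h^{*i}$ and $z^{*i}$ are positive multiples of $c_1$ and $c_2$. Then $c_2^ta=c_2^ta'=c_1^tb^i=0$, and the components in $V$ satisfy $z_0^{*i}a_V+h_0^{*i}b^i_V=0$. Hence

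$$(a')^tb^i=-\frac{z_0^{*i}}{h_0^{*i}}(a_V')^ta_V=\frac{z_0^{*i}}{h_0^{*i}}(a')^tRa .$$

Summation gives $(d')^t(J^tb+S^*d)=0$, and the choice $d'=d$ gives $d^tS^*d\ge0$. The estimate follows as in (i). □

## 3 The damped BFGS update

### 3.1 Properties of one update

Let $B\succ0$, $s\ne0$ and $q$ be given, and put $\rho=s^tq/s^tBs$. Powell's update is

$$U(B,s,q)=B-\frac{Bss^tB}{s^tBs}+\frac{\hat q\hat q^t}{s^t\hat q},\qquad\hat q=\theta q+(1-\theta)Bs,\tag{3}$$

where $\theta=1$ if $\rho\ge1/5$, and $\theta=4/(5(1-\rho))$ otherwise. We set $U(B,0,q)=B$.

With $\hat\rho=\max\{\rho,1/5\}$, we have $s^t\hat q=\hat\rho\,s^tBs$. The matrix $B_+=U(B,s,q)$ is positive definite, and

$$\det B_+=\hat\rho\det B,\qquad d^tB_+d=\min_\alpha\,(d-\alpha s)^tB(d-\alpha s)+\frac{(\hat q^td)^2}{\hat q^ts}.\tag{4}$$

The first two parts of the next lemma allow $M$ to be indefinite.

**Lemma 2** *Let $M$ be symmetric, $B_+=U(B,s,Ms)$ and $\kappa\ge1$.*

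(i) *If $M\preceq\kappa B$, then $M\preceq\kappa B_+$.*

(ii) *If $M\preceq\kappa B$, then $\|B_+\|\le(1+20\kappa^2)\|B\|+10\kappa\|M\|$.*

(iii) *If $M\succ0$ and $B\preceq\kappa M$, then $B_+\preceq\kappa M$.*

*Proof.* (i) Put $M_\theta=\theta M+(1-\theta)B$ and $\kappa_\theta=\theta\kappa+1-\theta\in[1,\kappa]$. Then $\hat q=M_\theta s$, and

$$E\equiv\kappa_\theta B-M_\theta=\theta(\kappa B-M)\succeq0,\qquad\kappa M_\theta-\kappa_\theta M=(1-\theta)(\kappa B-M)\succeq0.$$

Since $s^tM_\theta s>0$, (4) gives

$$d^tM_\theta d=\min_\alpha\,(d-\alpha s)^tM_\theta(d-\alpha s)+\frac{(\hat q^td)^2}{\hat q^ts}\le\kappa_\theta\,d^tB_+d.$$

Thus $M\preceq(\kappa/\kappa_\theta)M_\theta\preceq\kappa B_+$.

(ii) We have $\hat q=\kappa_\theta Bs-Es$ and $s^tEs\le\kappa s^tBs$. As $B$ and $E$ are positive semidefinite,

$$\|\hat q\|^2\le2\kappa^2\|B\|\,s^tBs+2(\kappa\|B\|+\|M\|)\,\kappa\,s^tBs.$$

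It remains to use $\|B_+\|\le\|B\|+5\|\hat q\|^2/s^tBs$.

(iii) The last term in (4) is convex in $\hat q$ on the half space $\hat q^ts>0$. Hence it suffices to consider $\hat q=Bs$ and $\hat q=Ms$. The first choice gives $B$. For the second, write $d=d'+\alpha s$ with $(d')^tMs=0$. The expression in (4) is then at most $(d')^tBd'+\alpha^2s^tMs\le\kappa d^tMd$. □

From now on, $M$ is a symmetric matrix that is positive definite on $T$. A subscript $T$ denotes the restriction of a quadratic form to $T$. We apply the potential of [16] to these restrictions:

$$\Psi(B)=\log\det B_T+\mathrm{tr}(B_T^{-1}M_T).$$

If $T=\{0\}$, we set $\det B_T=1$ and $\Psi=0$.

**Lemma 3** *Let $M\preceq\kappa B$, $\kappa\ge1$, $0\ne s\in T$ and $B_+=U(B,s,Ms)$. Then, for all $d\in T$,*

$$\big(d^t(B-M)s\big)^2\le32\kappa^2\big(\Psi(B)-\Psi(B_+)\big)(s^tBs)(d^tB_+d).$$

*Proof.* Since $s\in T$, the update commutes with restriction to $T$. Choose coordinates in $T$ with $B_T=I$ and $s=e_1$; this does not alter differences of $\Psi$. Write $M_Ts=(\rho,b)$, where $0<\rho\le\kappa$. Then $\hat q=(\hat\rho,\theta b)$ and $\theta\ge4/5$. The vectors

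$$e_1/\sqrt{\hat\rho},\qquad e_i-(\theta b_i/\hat\rho)e_1\quad(i\ge2)$$

are orthonormal for $B_+$. Computing the trace in this basis, we obtain

$$\Psi(B)-\Psi(B_+)=\Big(\rho-\frac\rho{\hat\rho}-\log\hat\rho\Big)+\frac\theta{\hat\rho}\Big(2-\frac{\theta\rho}{\hat\rho}\Big)\|b\|^2\ge\frac{(1-\rho)^2}{2\kappa^2}+\frac{4\|b\|^2}{5\kappa}.$$

Here the first bracket is $\rho-1-\log\rho$ if $\rho\ge1/5$, and is $\log5-4\rho>1/2$ otherwise.

Because $\theta(1-\rho)=1-\hat\rho$, the functional $d\mapsto d^t(B-M)s$ takes the values $(1-\rho)/\sqrt{\hat\rho}$ and $-b_i/\hat\rho$ on the basis. Their squares sum to at most $5(1-\rho)^2+25\|b\|^2$. The Cauchy–Schwarz inequality gives the result. □

**Lemma 4** *There is a $p$, depending only on $n$, with the following property. Let $\Gamma\ge2$, $\|B\|,\|B^{-1}\|\le\Gamma$, $s\ne0$ and $\|q\|\le\Gamma\|s\|$. Then $B_+=U(B,s,q)$ satisfies $\|B_+\|,\|B_+^{-1}\|\le\Gamma^p$. If moreover $\|s'-s\|+\|q'-q\|\le\Gamma^{-p}\delta\|s\|$ with $0\le\delta\le1$, then $B'=U(B,s',q')$ satisfies*

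$$\exp(-\delta)B'\preceq B_+\preceq\exp(\delta)B'.$$

*Proof.* By homogeneity, let $\|s\|=1$. For steps of norm at least $1/2$, the denominators in (3) are at least $1/(20\Gamma)$. Also, $\theta$ is a Lipschitz function of $\rho$. Hence the norm and the Lipschitz constant of $U(B,\cdot,\cdot)$, on the ball of radius $1/2$ about $(s,q)$, are bounded by a power of $\Gamma$. The same holds for $\|B_+^{-1}\|$, because $\det B_+\ge\Gamma^{-n}/5$. Both assertions follow. □

### 3.2 A general convergence theorem

Consider an iteration that produces points $x_k$, vectors $q_k$ and matrices $B_{k+1}=U(B_k,s_k,q_k)$, where $s_k=x_{k+1}-x_k$. Put

$$\xi_k=x_k-x^*,\qquad\nu_k=M\xi_k+B_ks_k,\qquad\Gamma_k=\max_{i\le k}\max\{2,\|B_i\|,\|B_i^{-1}\|\}.$$

At iteration $k$, we write $a\lesssim b$ if $a\le\Gamma_k^pb$ for a constant $p$ independent of $k$ and of the starting point. The symbol $O_\Gamma(b)$ denotes a quantity whose norm is $\lesssim b$. This notation absorbs constants, since $\Gamma_k\ge2$. Let $\varepsilon_k\ge\|\xi_k\|$ be a measure of the error.

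**Condition (C)** There are $\tau\in(0,1]$ and $p_0\ge0$ such that, whenever $\Gamma_i^{p_0}\varepsilon_i\le1$ for all $i\le k$, iteration $k$ is well defined and the following hold.

(C1) $\|\xi_{k+1}\|\lesssim\varepsilon_k$ and $\varepsilon_{k+1}\lesssim\|\xi_{k+1}\|+\varepsilon_k^{1+\tau}$.

(C2) $\|q_k-Ms_k\|\lesssim\varepsilon_k^\tau\|s_k\|$.

(C3) $\|(I-P)\xi_{k+1}\|\lesssim\varepsilon_k^{1+\tau}$.

(C4) $\xi_{k+1}^t\nu_k\lesssim\varepsilon_k^{2+\tau}$ and, if $k\ge1$, $s_k^t(\nu_k-\nu_{k-1})\lesssim\varepsilon_{k-1}^{2+\tau}$. □

The inequalities in (C4) are one sided.

**Theorem 1** *Suppose that $M$ is positive definite on $T$ and that Condition (C) holds. For each $B_0\succ0$ there is an $\bar\varepsilon>0$ such that, if $\varepsilon_0\le\bar\varepsilon$, then $\Gamma_k^{p_0}\varepsilon_k\le1$ for all $k$. Moreover, for every fixed $p$ there is a $C$, independent of the starting point, with*

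$$\Gamma_k^p\varepsilon_k\le\left(\frac{C\log(k+2)}{\sqrt{k+1}}\right)^{k+1}\varepsilon_0.\tag{5}$$

*Proof.* By (C1), a zero error stays zero, so we consider only indices with $\varepsilon_k>0$. Put $\omega_i=\Gamma_i^N\varepsilon_i^{\tau/8}$, where $N\ge p_0$ is large enough to dominate the finitely many exponents that occur in parts (a)–(c) below. We prove by induction that

$$\omega_0+\dots+\omega_k\le1.\tag{6}$$

This holds for $k=0$ if $\varepsilon_0$ is small. Assume (6). Then (C1)–(C4) hold for all $i\le k$. By (C1), (C2) and Lemma 4,

$$\|s_i\|\lesssim\varepsilon_i,\qquad\varepsilon_{i+1}\lesssim\varepsilon_i,\qquad\Gamma_{i+1}\le\Gamma_i^p.\tag{7}$$

Thus $\Gamma_i$ may be replaced by $\Gamma_{i-1}$ in the relation $\lesssim$. No constant below depends on $k$ or $\varepsilon_0$.

(a) *Two kinds of iteration.* Choose $c_0$ so that $\bar M=M+c_0(I-P)\succ0$. We have

$$\xi_{i+1}^t\bar M\xi_{i+1}=\xi_{i+1}^t\nu_i+\xi_{i+1}^t(M-B_i)s_i+c_0\|(I-P)\xi_{i+1}\|^2 .$$

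By (C3) and (C4), $\|\xi_{i+1}\|\lesssim\|s_i\|+\varepsilon_i^{1+\tau/2}$. The same bound holds for $\xi_i=\xi_{i+1}-s_i$. Hence (C1) and (7) yield

$$\varepsilon_i\lesssim\|s_i\|+\varepsilon_{i-1}^{1+\tau/2}\qquad(i\ge1).$$

Call $i$ *regular* if $i\ge1$ and $\|s_i\|>\varepsilon_{i-1}^{1+\tau/4}$, and *exceptional* otherwise. For exceptional $i\ge1$, we obtain

$$\varepsilon_i\le\omega_{i-1}\varepsilon_{i-1}^{1+\tau/8}\le\varepsilon_{i-1}^{1+\tau/8}.\tag{8}$$

For regular $i$, using (C3) at $i-1$ and $i$, we obtain

$$\varepsilon_i\lesssim\|s_i\|,\qquad\|s_i-Ps_i\|\lesssim\varepsilon_{i-1}^{3\tau/4}\|s_i\|.\tag{9}$$

In particular, $\|Ps_i\|\ge\|s_i\|/2$. Let $0=k_1<k_2<\cdots$ be the exceptional indices, and let $j_i\ge1$ be the number of them in $[0,i]$.

(b) *The matrices.* Put $B_i'=U(B_i,Ps_i,MPs_i)$ for regular $i$, and $B_i'=U(B_i,s_i,Ms_i)$ for exceptional $i$. Let $\delta_i=\omega_{\max\{i-1,0\}}$, so that $\sum_{i\le k}\delta_i\le2$. By (C2), (9) and Lemma 4,

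$$\exp(-\delta_i)B_i'\preceq B_{i+1}\preceq\exp(\delta_i)B_i'.\tag{10}$$

Take $\kappa_0\ge1$ with $M\preceq\kappa_0B_0$, and put $\kappa=\kappa_0\exp(2)$. Lemma 2(i) and (10) show that

$$M\preceq\kappa B_i\qquad(i\le k+1).\tag{11}$$

Let $\eta_i\ge1$ be least with $B_i\preceq\eta_i\bar M$. For regular $i$ we have $MPs_i=\bar MPs_i$, so Lemma 2(iii) gives $\eta_{i+1}\le\exp(\delta_i)\eta_i$. For exceptional $i$, Lemma 2(ii) and (11) give $\eta_{i+1}\le C\eta_i$. Together with (11), this implies

$$\log\|B_{i+1}\|\le Cj_i,\qquad-C\le\log\det(B_{i+1})_T\le\Psi(B_{i+1})\le Cj_i.\tag{12}$$

To bound the inverses, consider $D_i=\log\det(B_i)_T-\log\det B_i$. For regular $i$, the passage from $B_i$ to $B_i'$ multiplies both determinants by the same $\hat\rho$. Hence $D_{i+1}\le D_i+2n\delta_i$. For exceptional $i$, (4), (10) and (12) give $D_{i+1}\le D_i+Cj_i$.

It follows that $D_{i+1}\le Cj_i^2$, and so $-\log\det B_{i+1}\le Cj_i^2$. Since $\|B^{-1}\|\le\|B\|^{n-1}/\det B$, we conclude that

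$$\log\Gamma_{i+1}\le Cj_i^2.\tag{13}$$

(c) *A run of regular iterations.* Put $a_i=((Ps_i)^tB_iPs_i)^{1/2}$, and let $i$ and $i+1\le k$ be regular. By (C4), regularity and (9),

$$s_{i+1}^tB_{i+1}s_{i+1}-s_{i+1}^t(B_i-M)s_i\lesssim\varepsilon_i^{2+\tau}\lesssim\varepsilon_i^{3\tau/4}\|s_i\|\|s_{i+1}\|.$$

We also have $\|s_{i+1}\|\lesssim\|s_i\|$. Replacing both steps by their projections, with the help of (9), gives

$$a_{i+1}^2\le(Ps_{i+1})^t(B_i-M)Ps_i+\delta_ia_ia_{i+1}.$$

By (10) and (11), $\Psi(B_{i+1})\le\Psi(B_i')+C\delta_i$. Lemma 3 and (10) therefore yield

$$(a_{i+1}/a_i)^2\le C\big(\Psi(B_i)-\Psi(B_{i+1})\big)+C'\delta_i.\tag{14}$$

By (12), the sum of the left hand sides over the run that follows $k_j$ is at most $Cj$.

Now let $i=k_j+t\le k$ with $j=j_i$, and let $0<\gamma\le1$. If $t\ge1$, the inequality $u\le\gamma\exp(u/\gamma)$ gives

$$(a_i/a_{k_j+1})^2\le\gamma^{t-1}\exp(Cj/\gamma).$$

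Since $\varepsilon_i\lesssim a_i$ and $a_{k_j+1}\lesssim\varepsilon_{k_j}$, we obtain from (13)

$$\varepsilon_{k_j+t}\le\varepsilon_{k_j}\exp(Cj^2+Cj/\gamma)\,\gamma^{(t-1)/2}.\tag{15}$$

This also holds for $t=0$.

(d) *The induction step.* From (8) and (15) with $\gamma=1$,

$$\varepsilon_{k_{j+1}}\le\big(\varepsilon_{k_j}\exp(Cj^2)\big)^{1+\tau/8}.$$

Put $\beta=1+\tau/16$. If $\varepsilon_0$ is small, induction on $j$ gives

$$\varepsilon_{k_j}\le\varepsilon_0^{\beta^{j-1}}.\tag{16}$$

By (7), (13), (16) and (15) with $\gamma=1/4$,

$$\sum_{i=0}^{k+1}\omega_i\le\omega_0+\sum_{j\ge1}\sum_{t\ge0}\exp(Cj^2)\big(\varepsilon_0^{\beta^{j-1}}2^{-t}\big)^{\tau/8}.$$

The right hand side is independent of $k$ and tends to zero with $\varepsilon_0$. Thus (6) holds for all $k$ if $\bar\varepsilon$ is small.

(e) *The rate.* Let $K=k+1$ and $j=j_k$. Suppose first that $\beta^j>K^2$. By (13), (15), (16) and $\log\varepsilon_0\le-1$,

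$$\Gamma_k^p\varepsilon_k\le\varepsilon_0\exp(Cj^2+1-\beta^{j-1})\le C\varepsilon_0\exp(-K^2/4),$$

which implies (5).

Otherwise $j\le C\log(K+1)$. Multiply (15) over the $j$ runs, and note from (8) that $\varepsilon_i\le\varepsilon_{i-1}$ at exceptional indices. This gives

$$\Gamma_k^p\varepsilon_k\le\varepsilon_0\exp(Cj^3+Cj^2/\gamma)\,\gamma^{K/2-j}.$$

Take $\gamma=\log^2(K+1)/K\le1$. Then $j^3$, $j^2/\gamma$ and $j\log(1/\gamma)$ are all at most $CK$, and (5) follows. □

## 4 Convergence of the algorithms

### 4.1 The SQP method

The following method uses convex conic subproblems of the type studied by Kato and Fukushima [11]. For nonlinear programs it is Powell's method with unit steps.

**Algorithm DSQP**

Step 0. (Initialize) Choose $x_0$ and $B_0\succ0$. Set $k=0$.

Step 1. (Subproblem) Find the solution $s_k$ and a multiplier $\lambda_{k+1}$ of

$$\text{minimize }\ \nabla f(x_k)^ts+\tfrac12s^tB_ks\quad\text{subject to }\ c(x_k)+J(x_k)s\in\{0\}\times\mathcal K.$$

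If $s_k=0$, then stop.

Step 2. (Update) Set $x_{k+1}=x_k+s_k$,

$$q_k=\nabla_xL(x_{k+1},\lambda_{k+1})-\nabla_xL(x_k,\lambda_{k+1}),\qquad B_{k+1}=U(B_k,s_k,q_k).$$

Increase $k$ by one and return to Step 1. □

**Theorem 2** *Suppose that (A1), (A2) and (A3) hold. For each $B_0\succ0$ there are $\bar\varepsilon>0$ and $C$ such that, if $\|x_0-x^*\|\le\bar\varepsilon$, then Algorithm DSQP is well defined and its iterates satisfy*

$$\|w_k-w^*\|\le\left(\frac{C\log(k+1)}{\sqrt k}\right)^k\|x_0-x^*\|\qquad(k\ge1).$$

*Proof.* We verify Condition (C) with $M=H$, $\varepsilon_k=\|\xi_k\|$ and $\tau=1$.

By Lemma 1(iii), the subproblem has a unique solution and a multiplier. Comparison with the feasible point given there shows that $\|s_k\|\lesssim1$. Put $v_k=c(x_k)+J(x_k)s_k$. Then

$$J(x_k)^t\lambda_{k+1}=\nabla f(x_k)+B_ks_k,\qquad v_k^t\lambda_{k+1}=0.$$

Hence $c(x_k)^t\lambda_{k+1}=-s_k^tJ(x_k)^t\lambda_{k+1}$, and Lemma 1(ii) gives $\|\lambda_{k+1}\|\lesssim1$.

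Put $a_k=v_k-c(x^*)$ and $b_k=\lambda_{k+1}-\lambda^*$. Taylor's theorem gives

$$a_k=J(x_k)\xi_{k+1}+O(\varepsilon_k^2),\qquad J(x_k)^tb_k=\nu_k+O(\varepsilon_k^2).\tag{17}$$

Complementarity and the cone constraints give

$$a_k^tb_k\le0,\qquad(a_k-a_{k-1})^t(b_k-b_{k-1})\le0,\qquad h^*\circ(b_k)_h=-(a_k)_h\circ z_{k+1}.\tag{18}$$

The last identity, (17) and Lemma 1(ii) imply $\|b_k\|\lesssim\|\xi_{k+1}\|+\varepsilon_k$. The first inequality in (18) then yields

$$\xi_{k+1}^t\nu_k\lesssim\varepsilon_k^2(\|\xi_{k+1}\|+\varepsilon_k).$$

Substituting $\nu_k=B_k\xi_{k+1}+(H-B_k)\xi_k$, we find $\|\xi_{k+1}\|^2\lesssim\varepsilon_k\|\xi_{k+1}\|+\varepsilon_k^3$. Consequently,

$$\|w_{k+1}-w^*\|\lesssim\varepsilon_k.\tag{19}$$

This proves (C1) and the first part of (C4). With (A1), it also proves (C2).

Now (17) becomes $a_k=J\xi_{k+1}+O_\Gamma(\varepsilon_k^2)$ and $J^tb_k=\nu_k+O_\Gamma(\varepsilon_k^2)$. Hence the second inequality in (18) gives the second part of (C4). Finally,

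$$\Lambda(a_k,b_k)=\big(0,\,-(a_k)_h\circ(b_k)_h\big)=O_\Gamma(\varepsilon_k^2),$$

so Lemma 1(i) gives (C3). Theorem 1 and (19) complete the proof. □

**Remark** Suppose that (A3′) holds instead of (A3), and that the blocks with $h^{*i}\ne0$ are known. As in [3, 12], replace each of them by the locally equivalent scalar constraint $\det(h^i(x))\ge0$. Its multiplier is $z_0^{*i}/(2h_0^{*i})$. Nondegeneracy and $T$ are unchanged, and the new Hessian of the Lagrangian is $H+S^*$. Thus Theorem 2 applies to the reformulated problem. □

### 4.2 The primal-dual interior point method

We call $w$ interior if $h(x)\succ0$ and $z\succ0$. The method uses a matrix function $S(w)$, which is either zero or

$$S(w)=-\sum_{i=1}^l\frac{h_0^i(x)z_0^i}{h_0^i(x)^2+\det(z^i)}\,J^i(x)^tRJ^i(x).\tag{20}$$

Under (A4), the function (20) is Lipschitz continuous near $w^*$ and satisfies $S(w^*)=S^*$. It requires no knowledge of the active cones.

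**Algorithm DIP**

Step 0. (Initialize) Choose an interior point $w_0$, $B_0\succ0$ and $\sigma\in(0,1)$. Set $k=0$.

Step 1. (Barrier parameter) Set $\mu_k=\|r_0(w_k)\|^{1+\sigma}$. If $\mu_k=0$, then stop.

Step 2. (Newton step) Find $\Delta w=(s_k,\Delta\lambda)$ from

$$\begin{aligned}(B_k-S(w_k))s_k-J(x_k)^t\Delta\lambda&=-\nabla_xL(w_k),\\ (J(x_k)s_k)_g&=-g(x_k),\\ z_k\circ(J(x_k)s_k)_h+h(x_k)\circ\Delta z&=\mu_ke-h(x_k)\circ z_k.\end{aligned}\tag{21}$$

Step 3. (Update) Set $w_{k+1}=w_k+\Delta w$,

$$q_k=\nabla_xL(x_{k+1},\lambda_{k+1})-\nabla_xL(x_k,\lambda_{k+1})+S(w_{k+1})s_k,$$

and $B_{k+1}=U(B_k,s_k,q_k)$. Increase $k$ by one and return to Step 1. □

For $h(x)=x$, (21) is the Newton system of [19] with the identity as scaling.

**Theorem 3** *Suppose that (A1), (A2) and (A4) hold. Suppose further that either $S\equiv0$ and (A3) holds, or $S$ is given by (20) and (A3′) holds. For each $B_0\succ0$ and $\sigma\in(0,1)$ there are $\bar\varepsilon>0$ and $C$ such that, if $\|w_0-w^*\|\le\bar\varepsilon$, then Algorithm DIP is well defined, its iterates are interior, and*

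$$\|w_k-w^*\|\le\left(\frac{C\log(k+1)}{\sqrt k}\right)^k\|w_0-w^*\|\qquad(k\ge1).$$

*Proof.* Put $M=H+S(w^*)$ and $D=S^*-S(w^*)$. In both cases $M$ is positive definite on $T$. By Lemma 1(iv), $D$ is positive semidefinite on $T$. We verify Condition (C) with

$$E_k=\|w_k-w^*\|,\qquad(1+\tau)^2=1+\sigma,\qquad\varepsilon_k=\|\xi_k\|+E_k^{1+\tau}.$$

Note that $E_k^2\le E_k^{1+\sigma}\le\varepsilon_k^{1+\tau}$.

For a symmetric $G$, define $\mathcal J_G(d,b)=(Gd-J^tb,\Lambda(Jd,b))$. Suppose that $\|G\|\le\Gamma$ and $d^t(G+S^*)d\ge\|d\|^2/\Gamma$ on $T$, where $\Gamma\ge1$. By Lemma 1(i) and (iv),

$$\|(I-P)d\|+\|P(G+S^*)d\|\le C\|\mathcal J_G(d,b)\|.$$

Hence $\|d\|\le C\Gamma^2\|\mathcal J_G(d,b)\|$, and Lemma 1(ii) then bounds $b$. We obtain $\|\mathcal J_G^{-1}\|\le C\Gamma^3$.

In particular, the Jacobian $\mathcal J_H$ of $r_0$ at $w^*$ is nonsingular. Therefore $E_k/C\le\|r_0(w_k)\|\le CE_k$.

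Take $G=B_k-S(w^*)$, so that $G+S^*=B_k+D$. The coefficient matrix of (21) is $\mathcal J_G+O(E_k)$. For large $p_0$ it is thus nonsingular, and $\|\Delta w\|\lesssim E_k$. Since $r_0(w_k)=\mathcal J_H(w_k-w^*)+O(E_k^2)$ and $G-H=B_k-M$, system (21) gives

$$\mathcal J_G(w_{k+1}-w^*)=\big((B_k-M)\xi_k,\ 0\big)+O_\Gamma(\varepsilon_k^{1+\tau}).\tag{22}$$

Thus $E_{k+1}\lesssim\varepsilon_k$, which implies (C1) and (C2).

Applying Lemma 1(i) and (iv) to (22), we get (C3) and

$$P(\nu_k+D\xi_{k+1})=O_\Gamma(\varepsilon_k^{1+\tau}).$$

Since $\|\nu_k\|\lesssim\varepsilon_k$, it follows that

$$\begin{aligned}\xi_{k+1}^t\nu_k&=-(P\xi_{k+1})^tDP\xi_{k+1}+O_\Gamma(\varepsilon_k^{2+\tau}),\\ s_k^t(\nu_k-\nu_{k-1})&=-(Ps_k)^tDPs_k+O_\Gamma(\varepsilon_{k-1}^{2+\tau}).\end{aligned}$$

This proves (C4).

Finally, $h(x_{k+1})\circ z_{k+1}=\mu_ke+O_\Gamma(E_k^2)$. This vector lies in $\mathrm{int}\,\mathcal K$ for large $p_0$, because $\mu_k\ge E_k^{1+\sigma}/C$. By (A4), $h(x_{k+1})+z_{k+1}\succ0$. Hence $w_{k+1}$ is interior by (2). Theorem 1 and the bound $E_{k+1}\lesssim\varepsilon_k$ give the estimate. □

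### 4.3 Globalization

The constants in Theorem 3 do not depend on the starting point. This allows a restart rule in the spirit of the watchdog technique [6].

Let $\{w^{(j)}\}$ be a sequence of interior points, for example the outer iterates of the method in [19]. For $j=0,1,\dots$, run Algorithm DIP from $w_0=w^{(j)}$ with $B_0=I$ and a fixed $\sigma$. Abandon the run as soon as a step is undefined, produces a point that is not interior, or violates

$$\|w_{k+1}-w_k\|+\|r_0(w_{k+1})\|\le(k+1)^{-k/3}\|r_0(w^{(j)})\|^{1/2}.\tag{23}$$

**Corollary 1** *Let $f$, $g$ and $h$ be continuously differentiable. Suppose that $\{w^{(j)}\}$ has an accumulation point $w^*$ that is a KKT point satisfying the assumptions of Theorem 3. Then some run is never abandoned. This run stops at a KKT point or converges R-superlinearly to one.*

*Proof.* Near $w^*$ we have $\|w^{(j)}-w^*\|\le C\|r_0(w^{(j)})\|$. By Theorem 3, a run started close enough to $w^*$ therefore satisfies (23) for all $k$. Any infinite run satisfying (23) converges R-superlinearly. Its limit satisfies $r_0=0$ and the cone constraints. □

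## 5 An example with unbounded matrices

We now show that the growth of the matrices allowed in Section 3 really occurs. Let $x=(u,v)$ and

$$M=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad B_0=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

Consider the problem

$$\text{minimize }\ \tfrac12x^tMx+\varphi(x)\quad\text{subject to }\ v-\psi(x)=0,\tag{24}$$

where $\varphi$ and $\psi$ vanish at the origin together with all their derivatives. Then $x^*=0$, $\lambda^*=0$, $H=M$ and $T=\mathbf Re_1$, so (A1)–(A3) hold. The matrix $B_0$ is the exact Hessian of an augmented Lagrangian at the solution.

**Theorem 4** *For every $u_0>0$ there are such functions $\varphi,\psi\in C^\infty(\mathbf R^2)$, of $C^3$ norm at most one, for which Algorithm DSQP, started from $x_0=(u_0,0)$ and $B_0$, has the following properties. The iterates converge to zero, the sequences $\{(B_k)_{11}\}$ and $\{\|B_k^{-1}\|\}$ are unbounded, and*

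$$\limsup_{k\to\infty}\frac{\|x_{k+p}\|}{\|x_k\|}=1\qquad\text{for every }p\ge1.$$

*Proof.* Near each iterate, $\psi$ will be constant and $\varphi$ will be affine, with gradient $\pi_k$ at $x_k$. The algorithm then reads

$$v_{k+1}=\psi(x_k),\qquad e_1^t(Mx_k+\pi_k+B_ks_k)=0,\qquad q_k=Ms_k+\pi_{k+1}-\pi_k.$$

We choose these data successively and interpolate them at the end.

(a) *Free indices.* When the data at earlier points are fixed, $B_k=B_k(\pi)$ depends only on $\pi=\pi_k=(\pi^1,\pi^2)$. Put

$$F_k(x,\pi)=e_1^t\big(Mx_k+\pi+B_k(\pi)(x-x_k)\big).$$

Call $k$ *free* if $x_k\ne0$, $B_k(\cdot)$ is smooth near zero, and

$$F_k(0,0)=0,\qquad\frac{\partial F_k}{\partial\pi^1}(0,0)\ne0,\qquad x_k^tMx_k\ne\tfrac15x_k^tB_k(0)x_k.$$

At a free index we may prescribe any small $x_{k+1}=x$ and any small $\pi^2$. The implicit function theorem determines $\pi^1$, and we set $\psi(x_k)=v_{k+1}$.

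By the last condition, $B_{k+1}$ is smooth in $(x,\pi^2,\pi_{k+1})$ near zero. Denote its value for $\pi_{k+1}=0$ by $B^+(x,\pi^2)$. We have $\partial F_{k+1}/\partial\pi^1(0,0)=1+O(\|x\|)$. Hence, for small $x\ne0$ with direction close to $e_2$, the index $k+1$ is free provided that

$$e_1^t\big(M-B^+(x,\pi^2)\big)x=0.\tag{25}$$

The construction proceeds in stages. A stage starts at a free index with $x_k=(u,0)$, $u>0$, and $B_k(0)=\bar B_0$, where, for some $b>1$,

$$\bar B_i=\begin{pmatrix}\alpha_i&1\\1&5^{-i}b\end{pmatrix},\qquad\alpha_i=1+\frac{5^i-1}b.$$

The index $0$ is of this kind. Formula (3) gives $U(\bar B_i,e_2,Me_2)=\bar B_{i+1}$. Since $\alpha_i<\alpha_{i+1}<5\alpha_i$, we can choose $j\ge1$ so that $\alpha_j$ exceeds the number of the stage and is not a power of $5$.

(b) *Nearly vertical steps.* At the start of the stage, $B^+(0,0)=\bar B_0$. The secant equation gives $B^+(0,\pi^2)_{12}=1+\pi^2/u$. For small $t>0$ we can therefore choose $\pi^2=O(t)$ with $B^+(te_2,\pi^2)_{12}=1$. Then (25) holds for $x_{k+1}=te_2$. The new index is free, and its matrix is as close to $\bar B_0$ as we wish.

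Suppose next that $k$ is free, that $x_k$ is a positive multiple of $d=(\zeta,1)$, and that $(\zeta,B_k(0))$ is close to $(0,\bar B_i)$. Then $B^+(0,0)=U(B_k(0),d,Md)$ is close to $\bar B_{i+1}$. The vector $B^+(0,0)d$ is a convex combination of $Md$ and $B_k(0)d$, whose first components agree. Thus the equation

$$e_1^t\big(M-B^+(td',0)\big)d'=0,\qquad d'=(\zeta',1),$$

holds at $(t,\zeta')=(0,\zeta)$. Its derivative with respect to $\zeta'$ at this point is $1-B^+(0,0)_{11}\ne0$. So it has a solution $\zeta'=\zeta+O(t)$ for small $t>0$, and $x_{k+1}=td'$ gives another free index.

In this way we obtain free indices with matrices arbitrarily close to $\bar B_0,\dots,\bar B_{j-1}$. From the last one we move to $te_1$, with small $t>0$ and $\pi^2=0$. The matrix there is arbitrarily close to $\bar B_j$. In particular, we can ensure that its $(1,1)$ entry exceeds one and is not a power of $5$.

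(c) *Horizontal steps.* Now take $\pi_k=0$ and $\psi(x_k)=0$ as long as $\alpha=(B_k)_{11}>1$. Each step gives

$$x_{k+1}=(1-1/\alpha)x_k,\qquad B_{k+1}(0)_{11}=\max\{1,\alpha/5\}.\tag{26}$$

Eventually $1<\alpha<5$. This update is undamped for all small $\pi_{k+1}$, so $B_{k+1}(0)e_1=Me_1$ and

$$\frac{\partial F_{k+1}}{\partial\pi^1}(0,0)=1+\frac{u_{k+1}}{u_k-u_{k+1}}>0.$$

Hence $k+1$ is free. Positive definiteness gives $B_{k+1}(0)_{22}>1$, so a new stage starts.

(d) *Interpolation.* The data are nonzero only at the free indices used above. At such an index, choose a ball about $x_k$, of radius at most $\|x_k\|/6$, that contains no earlier iterate. Let $\chi_k$ be a smooth function supported in this ball and equal to one near $x_k$.

Since $\pi_k$ and $v_{k+1}$ are $O(\|x_{k+1}\|)$, we may take $\|x_{k+1}\|\le\|x_k\|/4$ so small that

$$\chi_k(x)\,\pi_k^t(x-x_k)\qquad\text{and}\qquad\chi_k(x)\,v_{k+1}$$

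have $C^{k+3}$ norm at most $2^{-k-1}$. The norms $\|x_k\|$ decrease strictly to zero. The balls are disjoint, and each contains just one iterate. The sums of these functions are the required $\varphi$ and $\psi$.

From stage to stage, $\alpha_j\to\infty$ and $5^{-j}b\to0$. If the approximations to $\bar B_j$ are made increasingly accurate, both sequences in the theorem are therefore unbounded. The statement on the quotients follows from (26), applied to the first $p$ horizontal steps of each stage. □

The constants in Theorem 2 can be taken uniformly over these problems, because the derivatives at the origin are fixed and the $C^3$ norms of $\varphi$ and $\psi$ are bounded. Thus, for small $u_0$, the run above is one to which Theorem 2 applies.

## 6 Concluding Remarks

Under (A1)–(A3), the SQP method with Powell's update and unit steps is locally and R-superlinearly convergent, with no hypothesis on the generated matrices. Under strict complementarity the same holds for the primal-dual interior point method, and the correction (20) allows (A3′) in place of (A3). Theorem 4 shows that boundedness of the matrices could not have been derived from these assumptions.

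If only finitely many indices are exceptional, then (13) and (14) show that the matrices are bounded and that the SQP iterates converge Q-superlinearly.

The neighborhoods in our theorems depend on $B_0$, and Corollary 1 relies on restarts. We have not proved global convergence of the damped update under a merit function line search alone, as used in [9, 14, 19]. Nor have we treated the commutative scalings of [19], such as the Nesterov–Todd scaling. Both questions are left for future work.

## References

[1] F. Alizadeh and D. Goldfarb, Second-order cone programming, *Mathematical Programming*, 95 (2003), pp. 3–51.

[2] P. T. Boggs and J. W. Tolle, Sequential quadratic programming, *Acta Numerica*, 4 (1995), pp. 1–51.

[3] J. F. Bonnans and H. Ramírez, Perturbation analysis of second-order cone programming problems, *Mathematical Programming*, 104 (2005), pp. 205–227.

[4] R. H. Byrd and J. Nocedal, An analysis of reduced Hessian methods for constrained optimization, *Mathematical Programming*, 49 (1991), pp. 285–323.

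[5] R. H. Byrd, R. A. Tapia and Y. Zhang, An SQP augmented Lagrangian BFGS algorithm for constrained optimization, *SIAM Journal on Optimization*, 2 (1992), pp. 210–241.

[6] R. M. Chamberlain, M. J. D. Powell, C. Lemaréchal and H. C. Pedersen, The watchdog technique for forcing convergence in algorithms for constrained optimization, *Mathematical Programming Study*, 16 (1982), pp. 1–17.

[7] M. Diehl, F. Jarre and C. H. Vogelbusch, Loss of superlinear convergence for an SQP-type method with conic constraints, *SIAM Journal on Optimization*, 16 (2006), pp. 1201–1210.

[8] R. Fletcher, A new approach to variable metric algorithms, *The Computer Journal*, 13 (1970), pp. 317–322.

[9] S.-P. Han, A globally convergent method for nonlinear programming, *Journal of Optimization Theory and Applications*, 22 (1977), pp. 297–309.

[10] S.-P. Han, Superlinearly convergent variable metric algorithms for general nonlinear programming problems, *Mathematical Programming*, 11 (1976), pp. 263–282.

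[11] H. Kato and M. Fukushima, An SQP-type algorithm for nonlinear second-order cone programs, *Optimization Letters*, 1 (2007), pp. 129–144.

[12] X. Luo and A. Wächter, *A quadratically convergent sequential programming method for second-order cone programs capable of warm starts*, arXiv:2207.03082, 2022.

[13] J. Nocedal and M. L. Overton, Projected Hessian updating algorithms for nonlinearly constrained optimization, *SIAM Journal on Numerical Analysis*, 22 (1985), pp. 821–850.

[14] M. J. D. Powell, A fast algorithm for nonlinearly constrained optimization calculations, in *Numerical Analysis, Dundee 1977*, Lecture Notes in Mathematics 630, Springer, 1978, pp. 144–157.

[15] M. J. D. Powell, The convergence of variable metric methods for nonlinearly constrained optimization calculations, in *Nonlinear Programming 3*, Academic Press, 1978, pp. 27–63.

[16] A. Rodomanov and Yu. Nesterov, New results on superlinear convergence of classical quasi-Newton methods, *Journal of Optimization Theory and Applications*, 188 (2021), pp. 744–769.

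[17] E. Sarabi, *Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization*, arXiv:2007.06187, 2020.

[18] R. A. Tapia, On secant updates for use in general constrained optimization, *Mathematics of Computation*, 51 (1988), pp. 181–202.

[19] H. Yamashita and H. Yabe, A primal-dual interior point method for nonlinear optimization over second-order cones, *Optimization Methods and Software*, 24 (2009), pp. 407–426.
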